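# Private Estimation of Exponential Families via a Single Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zampetakis and Zhou that unbounded high-dimensional exponential families can be learned efficiently under differential privacy (DP). The data are accessed once: we randomly round the sufficient statistics and release a thresholded noisy histogram of their coordinates. The mean of this histogram estimates the expected sufficient statistic, and stochastic gradient descent (SGD) recovers the parameter as post-processing. The proof needs no truncated likelihood, private optimization, or privacy composition. It also strengthens the theorem: the sample complexity becomes polynomial rather than exponential in the condition number, and is independent of the interiority parameter.

## 1 Introduction

Differential privacy [DMNS06] limits how much one record can affect the output of an analysis. It is usually achieved by adding noise proportional to the sensitivity of a statistic. For an exponential family, the natural choice is the average sufficient statistic, but its sensitivity is infinite when the statistic is unbounded.

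Zampetakis and Zhou [ZZ25] overcame this obstacle and gave the first efficient private estimator for unbounded high-dimensional exponential families. They discard a constant fraction of the distribution, and then undo the resulting bias by privately optimizing a truncated likelihood. Most of their proof is devoted to this correction.

**Thresholding.** A private histogram over an infinite domain already discards data, since it must delete its light cells. For a light-tailed distribution, these cells contribute very little to the mean. This suggests a question:

> *Can the threshold of a private histogram do all the truncation we need, and leave no bias to correct?*

We show that it can.

### 1.1 Contributions

Let $m$ be the dimension of the parameter, $1/\lambda$ the condition number, $\alpha$ the accuracy, and $(\varepsilon,\delta)$ the privacy parameters. Suppressing logarithms, we obtain the following.

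- (See **Theorem 3.1**) A polynomial-time private estimator for exponential families that uses $\frac{m}{\lambda^2\alpha^2}+\frac{m}{\lambda\alpha\varepsilon}$ samples. This implies the main theorem of [ZZ25], under the same assumptions, and removes its factor $e^{O(1/\lambda^2)}$.
- (See **Corollary 4.1**) As a special case, the guarantee of [ZZ25] for Gaussian mean estimation.

**Technical Contributions.** The only earlier proof of the theorem that we know is the original one. It combines a reduction for neighboring truncated datasets, a private bounding box, a recursive warm start, strong convexity of the truncated likelihood, uniform convergence, the DP-SGD analysis of [BST14], and boosting.

We keep only the histogram, which [ZZ25] use to find the bounding box. Our observation is that, after unbiased rounding, the histogram already determines the mean to the final accuracy. Thresholding makes the error in each cell both uniformly small and no larger than the cell's true mass. The first bound handles the few cells near the mean, and the second handles all the others. The algorithm never needs to know which cells are which.

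We import three standard results: the Gaussian mechanism, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, and a moment bound for polynomials under log-concave measures. No result of [ZZ25] is used.

### 1.2 Related Works

**DP Exponential Family Estimation.** Releasing a noisy sufficient statistic and treating inference as post-processing is a known strategy [FGWC16, BS18]. Asiaee and Pal [AP26] recently studied the asymptotics of the resulting maximum likelihood estimator for bounded statistics. We follow the same strategy.

**DP Mean Estimation.** The usual approach to unbounded data has two private stages: locate the data with a histogram, then clip around that location and add noise [KV18, KSU20, AKM+24]. An estimator of this kind could be used in place of ours, and we claim no new rate for mean estimation. Reading the mean from the histogram removes the second stage, its clipping radius, and the need to compose the stages. In related uses of histograms, [LKKO21] estimate tail moments of outlier scores from private counts, and [BC21] mention rounding as a route from thresholded histograms to means.

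**Sparse Histograms.** Thresholded private histograms go back to [KKMN09, BNS16]. The Gaussian version and its privacy are known; see [KKWZ22] for the history and an exact analysis. We include a short proof for completeness. Unbiased rounding was used for private mean estimation in [DKY17]. Our cellwise error bound is the familiar hard-thresholding estimate, in the spirit of [DJ94].

## 2 Preliminaries

Appendix A defines differential privacy and states the three imported results.

### 2.1 Notation

Samples lie in $\mathbb R^d$ and parameters in $\mathbb R^m$. The norm $\|\cdot\|$ is Euclidean, and $\|Y\|_{L^s}=(\mathbb E|Y|^s)^{1/s}$ for a random variable $Y$. Implicit constants may depend on the degree $k$ below. The notation $\tilde O$ hides only factors polylogarithmic in $m,1/\lambda,1/\alpha,1/\varepsilon$. Running times count operations on real numbers.

### 2.2 Exponential Families

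Consider the densities
$$q_\theta(x)=h(x)\exp\big(\theta^\top T(x)-\Upsilon(\theta)\big),\qquad \theta\in\Theta,$$
where $\Theta$ is a closed convex subset of the natural parameter space. The unknown parameter is $\theta^\star\in\Theta$. We write $\tau(\theta)=\mathbb E_{x\sim q_\theta}[T(x)]$. The assumptions are those of [ZZ25].

**Assumption 2.1 (Statistical Assumptions).**

- (S1) $\lambda I\preceq \operatorname{Cov}_{q_\theta}[T]\preceq I$ for all $\theta\in\Theta$, where $\lambda>0$.
- (S2) $\Theta$ contains a ball of radius $\eta\in(0,1]$ about $\theta^\star$.
- (S3) $q_\theta$ is log-concave for all $\theta\in\Theta$.
- (S4) The coordinates of $T$ are polynomials of degree at most a given constant $k$.

We list (S2) only for comparison and never use it.

**Assumption 2.2 (Computational Subroutines).**

- (C1) The projection $\operatorname{proj}_\Theta$ is computable in $\operatorname{poly}(m)$ time.
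- (C2) Each $q_\theta$ with $\theta\in\Theta$ can be (approximately) sampled in $\operatorname{poly}(d)$ time.
- (C3) Given $u\in\mathbb R^m$, an oracle $\mathtt{MomentMatch}$ returns in $\operatorname{poly}(m)$ time some $\theta\in\Theta$ with $\tau(\theta)$ (approximately) equal to $u$.

The analysis in [ZZ25] treats both approximations as exact. We need much less. In (C2), total variation error $\zeta/4$ suffices, with $\zeta$ as in (2) below. In (C3), it suffices that $\|\tau(\theta)-u\|\le B$ whenever $u$ is within distance $1$ of $\tau(\Theta)$, for a known $B\le 2^{\operatorname{poly}(m,1/\lambda)}$.

### 2.3 The Negative Log-Likelihood Function (NLL)

The population NLL has gradient $\tau(\theta)-\tau(\theta^\star)$ and Hessian $\operatorname{Cov}_{q_\theta}[T]$. Integrating the Hessian along the segment from $\theta^\star$ to $\theta\in\Theta$ and using (S1) gives
$$\tau(\theta)-\tau(\theta^\star)=M_\theta(\theta-\theta^\star)\quad\text{for a symmetric } M_\theta \text{ with }\lambda I\preceq M_\theta\preceq I.\tag{1}$$
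This includes boundary points. Indeed, $e^{\theta'^\top T}\le e^{\theta^\top T}+e^{\theta^{\star\top}T}$ for $\theta'$ on the segment, and $T$ has finite second moments at both endpoints, so we may differentiate under the integral sign.

## 3 Privately Estimating Exponential Families via a Histogram

**Theorem 3.1.** *Let $\varepsilon,\delta,\alpha,\beta\in(0,1)$. Under Assumptions 2.1 and 2.2, the SGD-based Algorithm 2 is $(\varepsilon,\delta)$-DP and runs in time $\operatorname{poly}(n,m,d)$. Given*
$$n=\tilde O\left(\frac{m\log(2/\beta)}{\lambda^2\alpha^2}+\frac{m\log(2/(\beta\delta))}{\lambda\alpha\varepsilon}\right)$$
*independent samples from $q_{\theta^\star}$, it returns $\hat\theta\in\Theta$ such that $\|\hat\theta-\theta^\star\|\le\alpha$ with probability at least $1-\beta$.*

Since $\lambda,\eta\le1$, this implies [ZZ25, Theorem 3.1], which makes the same assertion with sample complexity
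$$\tilde O\left(\frac{m\log(1/(\eta\beta\delta))}{\lambda^2\varepsilon}+\frac{m\log(1/\beta)}{\lambda^4\eta^4\alpha^2}+\frac{e^{O(1/\lambda^2)}\,m\log(1/(\beta\delta))}{\lambda^2\alpha\varepsilon}\right).$$

**Pseudocode.** We estimate means to accuracy $a$ by estimating cell probabilities to accuracy $\zeta$, where
$$a=\frac{\lambda\alpha}{4},\qquad \zeta=\frac{c\,a}{\sqrt m\,\log^{2k}(em/a)}.\tag{2}$$
Here $c\in(0,1/4]$ is a sufficiently small constant depending only on $k$. For a failure probability $\gamma\in(0,1)$, let $n(\gamma)$ be the least positive integer $n$ such that
$$n\ge\frac{32\log(4m/\gamma)}{\zeta^2}\quad\text{and}\quad n\ge\frac{6\sqrt m\,L}{\zeta\varepsilon},\qquad\text{where } L=\log\frac{8mn}{\gamma\delta}.\tag{3}$$

> **Algorithm 1: $\mathtt{HistMean}_\gamma$**
>
> **Input:** $x_1,\dots,x_n\in\mathbb R^d$, where $n=n(\gamma)$.
>
> 1. **Round.** Set $Z_{ij}=\lfloor T_j(x_i)+U_{ij}\rfloor$, with the $U_{ij}$ independent and uniform on $[0,1)$.
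> 2. **Count.** For each *cell* $(j,z)\in[m]\times\mathbb Z$, let $f_j(z)=\frac1n|\{i:Z_{ij}=z\}|$. Call the cell *occupied* if $f_j(z)>0$.
> 3. **Perturb.** Obtain $g$ from $f$ by adding independent $\mathcal N(0,\sigma^2)$ noise to each occupied cell, where $\sigma=\zeta/\sqrt{8L}$.
> 4. **Threshold.** Set $H_j(z)=g_j(z)$ if $g_j(z)>2\zeta$, and $H_j(z)=0$ otherwise.
> 5. **Return** $\hat\tau$, where $\hat\tau_j=\sum_z zH_j(z)\big/\sum_zH_j(z)$ and $0/0=0$.

> **Algorithm 2: SGD as Post-Processing**
>
> **Input:** a dataset $D$ of size $n(\beta/2)$.
>
> 1. Set $\hat\tau=\mathtt{HistMean}_{\beta/2}(D)$.
> 2. Set $\theta_0=\mathtt{MomentMatch}(\hat\tau)$ and $N=\big\lceil\frac1\lambda\log\frac{2(B+1)}{\lambda\alpha}\big\rceil$.
> 3. For $t=0,\dots,N-1$, use (C2) to draw a fresh batch $D_t$ of $n(\beta/(2N))$ samples from $q_{\theta_t}$, and set
> $$v_t=\mathtt{HistMean}_{\beta/(2N)}(D_t)-\hat\tau,\qquad \theta_{t+1}=\operatorname{proj}_\Theta(\theta_t-v_t).$$
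> 4. **Return** $\hat\theta=\theta_N$.

### 3.1 Technical Overview

Only the first line of Algorithm 2 reads the data. If $\hat\tau$ could always be matched exactly, then by (1) the point $\theta_0$ would already be accurate. However, $\hat\tau$ may lie outside $\tau(\Theta)$, so we use the oracle only to initialize SGD. The batches $D_t$ are simulated and need no protection. We apply $\mathtt{HistMean}$ to them anyway, so that one accuracy lemma covers the whole algorithm.

The proof has three parts.

- Section 3.2 shows that the histogram is private.
- Section 3.3 shows that its mean is accurate.
- Section 3.4 shows that each gradient step contracts towards $\theta^\star$.

Section 3.5 combines them.

### 3.2 Privacy of the Histogram

Adding noise only to occupied cells could reveal which cells are occupied. The threshold prevents this.

**Lemma 3.2.** *$\mathtt{HistMean}_\gamma$ is $(\varepsilon,\delta)$-DP.*

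The proof is in Appendix B.1.

### 3.3 The Mean of the Histogram

Rounding preserves the mean, so cells of width one suffice at every accuracy.

**Lemma 3.3.** *Assume (S1), (S3) and (S4), and let $\theta\in\Theta$. Suppose the input to $\mathtt{HistMean}_\gamma$ is i.i.d. from $q_\theta$, or from a law within total variation distance $\zeta/4$ of $q_\theta$. Then its output satisfies $\|\hat\tau-\tau(\theta)\|\le a$ with probability at least $1-\gamma$.*

The proof is in Appendix B.2.

### 3.4 Contraction of Gradient Steps

We use the standard estimate for projected descent with inexact gradients.

**Lemma 3.4.** *Assume (S1). If $\theta\in\Theta$ and $\|v-(\tau(\theta)-\tau(\theta^\star))\|\le2a$, then*
$$\|\operatorname{proj}_\Theta(\theta-v)-\theta^\star\|\le(1-\lambda)\|\theta-\theta^\star\|+2a.$$

*Proof.* By (1), the vector $\theta-v-\theta^\star$ is within $2a$ of $(I-M_\theta)(\theta-\theta^\star)$, and $0\preceq I-M_\theta\preceq(1-\lambda)I$. Projecting onto the convex set $\Theta$ does not increase the distance to $\theta^\star$. ∎

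### 3.5 Proof of Theorem 3.1

*Privacy.* The output is a randomized function of $\hat\tau$, which is $(\varepsilon,\delta)$-DP by Lemma 3.2.

*Accuracy.* Apply Lemma 3.3 to $D$, and to each $D_t$ conditionally on the past. With probability at least $1-\frac\beta2-N\cdot\frac{\beta}{2N}=1-\beta$, every call to $\mathtt{HistMean}$ has error at most $a$. Assume this happens.

Then $\|\tau(\theta_0)-\tau(\theta^\star)\|\le B+1$ by (C3), so $\|\theta_0-\theta^\star\|\le(B+1)/\lambda$ by (1). Moreover, Lemma 3.4 applies at every step. Summing the geometric series,
$$\|\theta_N-\theta^\star\|\le e^{-\lambda N}\,\frac{B+1}{\lambda}+\frac{2a}{\lambda}\le\frac\alpha2+\frac\alpha2=\alpha.$$

*Sample complexity.* For $K,b\ge1$ we have $\log(bn)\le \frac n{2K}+\log(2Kb)$. Hence $n\ge K\log(bn)$ whenever $n\ge2K\log(2Kb)$. Applying this to (3) gives
$$n(\gamma)=O\left(\frac{\log(4m/\gamma)}{\zeta^2}+\frac{\sqrt m}{\zeta\varepsilon}\log\frac{m}{\zeta\varepsilon\gamma\delta}\right).\tag{4}$$
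Taking $\gamma=\beta/2$ and $1/\zeta=\tilde O(\sqrt m/(\lambda\alpha))$ yields the stated bound.

*Running time.* By (2) and (3), each of $1/(\lambda\alpha)$, $1/\zeta$, $1/\varepsilon$ and $\log(1/(\beta\delta))$ is at most $n$. So $N$ is $\operatorname{poly}(n,m)$, and by (4) so is the batch size. Each call to $\mathtt{HistMean}$ processes only the occupied cells, of which there are at most $m$ per sample. Evaluating $T$ and calling the oracles take polynomial time by (S4) and Assumption 2.2. ∎

## 4 Private Gaussian Estimation

For the family $\mathcal N(\theta,I)$ with $\Theta=\mathbb R^d$, we have $T(x)=x$, $\tau(\theta)=\theta$ and $\lambda=k=1$. Lemmas 3.2 and 3.3, together with (4), therefore recover [ZZ25, Theorem 4.1] without any optimization.

**Corollary 4.1.** *Let $\varepsilon,\delta,\alpha,\beta\in(0,1)$. Given $\tilde O\big(\frac{d\log(2/\beta)}{\alpha^2}+\frac{d\log(2/(\beta\delta))}{\alpha\varepsilon}\big)$ samples from $\mathcal N(\mu^\star,I)$, the $(\varepsilon,\delta)$-DP algorithm $\mathtt{HistMean}_\beta$ returns a point within distance $\alpha$ of $\mu^\star$ with probability at least $1-\beta$.*

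## 5 Conclusion & Future Work

One private histogram suffices for the main theorem of [ZZ25]. That paper has two further results that we do not revisit: a preconditioner for Gaussian covariance estimation, and an extension to samples that were truncated before collection (their Remark 3.2). It would be interesting to obtain polynomial dependence on $1/\lambda$ in the latter setting.

## A Deferred Preliminaries

### A.1 Differential Privacy

Two datasets are *neighbors* if they differ in one entry. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$$
for all neighbors $D,D'$ and all events $S$. For each fixed pair $D,D'$, these inequalities are preserved when a randomized map is applied to the output (*post-processing*).

**Proposition A.1** (Gaussian Mechanism; [DR14, Theorem A.1]). *Let $\varepsilon,\delta\in(0,1)$, and let $u,u'$ be vectors with $\|u-u'\|\le\Delta$. If $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$, then $\Pr[u+\xi\in S]\le e^\varepsilon\Pr[u'+\xi\in S]+\delta$ for every event $S$.*

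### A.2 Concentration Inequalities

**Proposition A.2** (DKW Inequality; [Mas90]). *Let $F_n$ be the empirical distribution function of $n$ i.i.d. real samples with distribution function $F$. Then $\Pr[\sup_z|F_n(z)-F(z)|>t]\le2e^{-2nt^2}$ for all $t>0$.*

**Proposition A.3** (Moments of Polynomials; [CW01, Theorem 7]). *There is an absolute constant $C$ such that $\|P(X)\|_{L^s}\le(Cs)^k\|P(X)\|_{L^2}$ for every log-concave random vector $X$, every real polynomial $P$ of degree at most $k$, and every $s\ge2$.*

## B Omitted Proofs from Section 3

### B.1 Proof of Lemma 3.2

Fix neighbors $D,D'$. It suffices to prove the privacy inequality for $H$ with the variables $U_{ij}$ fixed, since we can then average over them.

Let $A$ be the finite set of cells occupied under $D$ or $D'$. Define $H^A$ in the same way as $H$, except that noise is added to every cell of $A$.

The two frequency vectors differ in at most $2m$ cells, by $1/n$ in each, so their distance is at most $\Delta=\sqrt{2m}/n$. By (3),
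$$\sigma=\frac{\zeta}{\sqrt{8L}}>\frac{2\sqrt{mL}}{n\varepsilon}=\frac{\Delta\sqrt{2L}}{\varepsilon},\qquad\text{and}\qquad L\ge\log\frac{2.5}{\delta}.$$
By Proposition A.1 and post-processing, $H^A(D)$ and $H^A(D')$ satisfy the privacy inequality with parameters $(\varepsilon,\delta/2)$.

Now couple $H(D)$ and $H^A(D)$ by using the same noise. They agree unless some cell of $A$ that is unoccupied under $D$ receives noise above $2\zeta$. There are at most $m$ such cells, so this has probability at most $me^{-2\zeta^2/\sigma^2}=me^{-16L}\le\delta/8$. The same holds for $D'$. Since $e^\varepsilon<3$, every event $S$ satisfies
$$\Pr[H(D)\in S]\le e^\varepsilon\Big(\Pr[H(D')\in S]+\frac\delta8\Big)+\frac\delta2+\frac\delta8\le e^\varepsilon\Pr[H(D')\in S]+\delta.\qquad∎$$

### B.2 Proof of Lemma 3.3

Let $p_j$ be the probability mass function of $\lfloor T_j(x)+U\rfloor$, where $x\sim q_\theta$ and $U$ is independent and uniform on $[0,1)$.

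**Each cell is accurate.** A cell probability is a difference of two values of a distribution function. Apply Proposition A.2 with $t=\zeta/8$ to each coordinate. Except with probability $2me^{-n\zeta^2/32}\le\gamma/2$, every $f_j(z)$ is within $\zeta/4$ of its expectation, and hence within $\zeta/2$ of $p_j(z)$.

At most $mn$ cells receive noise. Except with probability $2mn\,e^{-\zeta^2/(8\sigma^2)}=2mn\,e^{-L}\le\gamma/2$, all the noise values are at most $\zeta/2$ in absolute value. So with probability at least $1-\gamma$,
$$|g_j(z)-p_j(z)|\le\zeta\qquad\text{for all } j\in[m],\ z\in\mathbb Z.$$

Assume this event, fix $j$, and drop the subscript from $g,H,p$. If $g(z)>2\zeta$, then $|H(z)-p(z)|\le\zeta<p(z)$. Otherwise, $|H(z)-p(z)|=p(z)\le3\zeta$. In both cases,
$$|H(z)-p(z)|\le\min\{3\zeta,\;p(z)\}.\tag{5}$$

**The errors have a small weighted sum.** Write $Z=\lfloor T_j(x)+U\rfloor$, $\mu=\tau(\theta)_j$, and $w(z)=1+|z-\mu|$. Rounding moves a point by at most $1$, so $w(Z)\le2+|T_j(x)-\mu|$. Set $s=\log_2(1/\zeta)\ge2$. The variance of $T_j(x)$ is at most $1$ by (S1), so Proposition A.3 gives
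$$\|w(Z)\|_{L^s}\le2+(Cs)^k=:r/2.$$

At most $2r$ integers $z$ satisfy $w(z)\le r$. For these we use the first bound in (5). For the others we use the second bound, together with $w(z)\le r\,(w(z)/r)^s$. This gives
$$\Gamma:=\sum_z w(z)\,|H(z)-p(z)|\;\le\;6r^2\zeta+r\,\mathbb E\big[(w(Z)/r)^s\big]\;\le\;6r^2\zeta+r2^{-s}\;\le\;7r^2\zeta.$$

By (2), $\log(1/\zeta)\le(\log(1/c)+2k+1)\log(em/a)$. Since $r=O(\log^k(1/\zeta))$, it follows that $\Gamma=O\big(c\log^{2k}(1/c)\big)\cdot a/\sqrt m$. We choose $c$ small enough that $\Gamma\le a/(2\sqrt m)$.

**The mean is accurate.** For every real $y$ we have $\mathbb E\lfloor y+U\rfloor=y$, so $\sum_z(z-\mu)p(z)=0$. Together with $\sum_zp(z)=1$, this gives
$$\Big|\sum_z(z-\mu)H(z)\Big|\le\Gamma\qquad\text{and}\qquad\sum_zH(z)\ge1-\Gamma\ge\frac12.$$
Dividing, $|\hat\tau_j-\mu|\le2\Gamma\le a/\sqrt m$. This holds for every $j$, so $\|\hat\tau-\tau(\theta)\|\le a$. ∎
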